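\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\newcommand{\Ntr}{\mathcal N_{\mathrm{tr}}}
\newcommand{\one}{\mathbf 1}

\title{The cost of symmetrization in the SORAS preconditioner\\
for convection-dominated problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SORAS preconditioner differs from ORAS by a second application of the
partition of unity. We ask how many iterations this costs. Suppose that the
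subdomains overlap pairwise and that the partition of unity is flat near the
interfaces. For a generic matrix we prove an identity that links the two
methods up to a double commutator with the partition of unity. When this is
small, the SORAS spectrum away from $[1/2,1]$ is a perturbation of one half of
the ORAS spectrum, and the resolvent is controlled accordingly. The first
commutator, which field-of-values theory requires to be small, may be large.
For a flow crossing $N$ strips, with viscosity comparable to a sufficiently
small mesh size, GMRES with SORAS then reaches the tolerance $\varepsilon$
within $(1+t)\bigl(N+\log(1/\varepsilon)/\log(3+2\sqrt2)\bigr)+C_t$ iterations,
for any fixed $t>0$, uniformly as the reaction vanishes. The constant
$3+2\sqrt2$ is optimal. With cross points the comparison fails: for a
three-dimensional vortex ring of strength $P$, on meshes fine enough in terms
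of $P$ and with viscosity proportional to the mesh size, ORAS needs one
iteration while SORAS can need $e^{\pi P/12}/8$.

\medskip\noindent\textbf{Keywords} Domain decomposition $\cdot$
preconditioners $\cdot$ partition of unity $\cdot$ GMRES $\cdot$
reaction-convection-diffusion equation
\end{abstract}

\section{Introduction}

Two closely related one-level Schwarz preconditioners are used for
non-self-adjoint or indefinite problems. ORAS \cite{SGT} applies a partition of
unity after the local solves, and is a discrete form of the parallel Schwarz
algorithm. SORAS \cite{KS,HJN}, whose Dirichlet version goes back to \cite{CS},
also applies it before the local solves. This makes SORAS accessible to
field-of-values estimates. Such estimates were obtained for the Helmholtz
equation with absorption in \cite{GSZ}, and for generic problems by Bonazzoli,
Claeys, Nataf and Tournier \cite{BCNT}. They require the commutator of the
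local matrices with the partition of unity to be small. For a velocity
$\mathbf a$ and a reaction coefficient $\tilde c$, the overlap must therefore
be large compared with $|\mathbf a|/\tilde c$, which excludes strong
convection. The choice of the partition of unity was investigated in
\cite{Gander,BCNT2}, and a two-level theory with spectral coarse spaces was
given in \cite{NP}.

For a non-self-adjoint problem the second partition of unity produces no
symmetry, so it is natural to ask what it costs. The tables of \cite{BCNT} list
the iteration counts of both methods, and they show a regularity that is not
discussed there. In the runs with small viscosity the ORAS count ranges from
$3$ to $65$, and the SORAS count never exceeds it by more than $10$. The cost
appears to be \emph{additive}.

Here we explain this and show where it stops being true. If the overlaps are
pairwise and the partition of unity is flat near the interfaces, a pointwise
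change of unknowns, depending on the spectral parameter, turns the SORAS
eigenvalue problem into the ORAS one up to a \emph{double} commutator
(Theorem~\ref{thm:main}). The convective part of a double commutator vanishes
with the mesh size. When the double commutator is small, we draw three
consequences.
\begin{itemize}
\item Up to a factor close to $1$ and a constant in the tolerance, GMRES with
SORAS needs at most $\log(1/\varepsilon)/\log(3+2\sqrt2)$ steps more than a
given geometric bound for the parallel Schwarz iteration
(Corollary~\ref{cor:add}).
\item For monotone schemes with positive reaction and Dirichlet local problems,
the undamped SORAS iteration converges for every flow
(Corollary~\ref{cor:mono}).
\item For finite elements with viscosity comparable to the mesh size, and a
flow crossing $N$ strips, the GMRES count is at most essentially
$N+\log(1/\varepsilon)/\log(3+2\sqrt2)$ (Theorem~\ref{thm:strips}). The
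constant $3+2\sqrt2$ cannot be improved.
\end{itemize}
With cross points there is no such comparison. In a three-dimensional example,
on sufficiently fine meshes, ORAS is almost exact while the SORAS count is
exponential in the strength of the flow (Theorem~\ref{thm:cross}).

We know of no earlier quantitative relation between the two preconditioners.
The closest result in spirit is the comparison of additive and restricted
additive Schwarz in \cite{EG}. For the unsymmetrized methods, the behavior on
strips is studied in \cite{NR,GGS}, and the M-matrix theory is in \cite{FS}.
The gain of a double commutator from a square-root weight is the idea behind
the IMS localization formula \cite{Simon}. We also use exponential conjugation
as in \cite{CT}, and contour integral bounds for GMRES as in \cite{TE}.

Section~\ref{sec:setting} fixes the notation. Section~\ref{sec:theory} contains
the algebraic theory. Section~\ref{sec:rcd} treats the
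reaction-convection-diffusion equation, first on strips and then with cross
points, and ends with a comparison with the published iteration counts.

\section{Setting}\label{sec:setting}

Let $A$ be a complex $n\times n$ matrix whose index set is covered by
$\mathcal N_1,\dots,\mathcal N_N$. Let $R_j$ be the Boolean restriction
matrices, $D_j$ non-negative diagonal matrices with $\sum_jR_j^TD_jR_j=I$, and
$B_j$ invertible local matrices. We write $\chi_j(i)$ for the $i$-th diagonal
entry of $R_j^TD_jR_j$, and label the entries of $B_j$ by global indices. Stack
the local objects:
\[
R=\begin{pmatrix}R_1\\ \vdots\\ R_N\end{pmatrix},\qquad
J=\begin{pmatrix}D_1R_1\\ \vdots\\ D_NR_N\end{pmatrix},\qquad
B=\diag(B_1,\dots,B_N),\qquad G=BR-RA .
\]
Then $J^TR=I$, and the SORAS and ORAS preconditioners are
$M_S^{-1}=J^TB^{-1}J$ and $M_O^{-1}=J^TB^{-1}R$. With $T=M_S^{-1}A$, the
matrices to be compared are
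\[
E_S=I-2T\qquad\text{and}\qquad E=I-M_O^{-1}A=J^TB^{-1}G .
\]
The ORAS iterates for $A\mathbf u=\mathbf f$ are $J^T\mathbf w^m$, where
$B\mathbf w^{m+1}=GJ^T\mathbf w^m+R\mathbf f$. This is the parallel Schwarz
iteration, with iteration matrix $\mathcal E=B^{-1}GJ^T$.

A pair of indices $(i,k)$ is \emph{coupled} if $i=k$, or $A_{ik}\ne0$, or
$(B_j)_{ik}\neq0$ for some $j$.

\begin{assumption}[Pairwise overlaps]\label{ass}
Every coupled pair $(i,k)$ satisfies at least one of the following conditions.
\begin{itemize}
\item[(a)] For some $j$, $\chi_j(i)=\chi_j(k)=1$ and $(B_j)_{ik}=A_{ik}$.
\item[(b)] For some $j<l$, both $i$ and $k$ belong to $\mathcal N_j$, to
$\mathcal N_l$ and to no other set, and $(B_j)_{ik}=(B_l)_{ik}=A_{ik}$.
\end{itemize}
\end{assumption}

A coupled pair that does not satisfy (a) is a \emph{transition pair}. Let
$\Ntr$ be the set of indices occurring in such pairs. We group the entries of a
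stacked vector by global index, so that block $i$ has one basis vector $e_j$
for each $j$ with $i\in\mathcal N_j$. For $i\in\Ntr$, with $j<l$ as in (b), put
\[
\xi_i=\chi_j(i)-\chi_l(i),\qquad y_i=(e_j-e_l)/\sqrt2 .
\]
For $i\notin\Ntr$ some $\chi_j(i)$ equals $1$, and we put $\xi_i=1$, $y_i=0$.
Let $X=\diag(\xi_i)$, and let $Y$ map $\mathbf f\in\mathbb C^n$ to the stacked
vector with blocks $f_iy_i$. Note that $2J^TJ=I+X^2$. The commutator $K$ is the
$n\times n$ matrix with entries $K_{ik}=A_{ik}(\xi_i-\xi_k)$ on transition
pairs, and zero elsewhere.

In section~\ref{sec:theory}, $\|\cdot\|$ is any weighted $\ell^p$ norm,
$1\le p\le\infty$, or the induced matrix norm. In a stacked vector, every entry
of block $i$ carries the weight of $i$. The sizes of the first and of the
double commutator are
\[
\kappa=\bigl\|(|K_{ik}|)_{i,k}\bigr\|,\qquad
\eta=\bigl\|(|K_{ik}|\,|\xi_i-\xi_k|)_{i,k}\bigr\| .
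\]
For $\zeta\ne0$ we always write $\tau=1/\zeta$ and $L=B-\tau GJ^T$. Since
$\det L=\det B\det(I-\tau E)$, the matrix $L$ is invertible exactly when
$\zeta$ is not an eigenvalue of $E$. In that case set
\begin{equation}\label{eq:beta}
\Phi=Y^TL^{-1}Y,\qquad \Psi=J^TL^{-1}Y,\qquad
\beta(\zeta)=\|\Phi\|+\|\Psi\|\le4\|L^{-1}\| .
\end{equation}
As $L^{-1}=(I-\tau\mathcal E)^{-1}B^{-1}$, the number $\beta(\zeta)$ measures
the resolvent of the parallel Schwarz iteration.

\section{General theory}\label{sec:theory}

\begin{theorem}\label{thm:main}
For every $\gamma>0$ there is $C_\gamma$, depending only on $\gamma$, with the
following property. Let Assumption~\ref{ass} hold. Suppose that $\zeta$ is not
an eigenvalue of $E$ and that
\begin{equation}\label{eq:small}
\dist(\zeta,[-1,0])\ge\gamma,\qquad C_\gamma\,\eta\,\beta(\zeta)\le1 .
\end{equation}
Then $\zeta$ is not an eigenvalue of $E_S$, and
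\begin{equation}\label{eq:res}
\boxed{\;\|(\zeta-E_S)^{-1}\|\le C_\gamma\bigl(1+\kappa\,\beta(\zeta)\bigr).\;}
\end{equation}
If these hypotheses hold along a Jordan curve that does not surround $[-1,0]$,
then $E_S$ and $E$ have the same number of eigenvalues inside it, counted with
multiplicity.
\end{theorem}

\begin{remark}
A point $\zeta$ corresponds to $1-\zeta$ for $M_O^{-1}A$ and to $(1-\zeta)/2$
for $M_S^{-1}A$. The interval $[-1,0]$ corresponds to $[1/2,1]$ for SORAS,
which contains the values of $\sum_j\chi_j^2$. No definiteness is assumed, and
$\kappa$ does not enter \eqref{eq:small}.
\end{remark}

\begin{proof}
\emph{Step 1: the blocks.} For a pair of type (a),
\begin{equation}\label{eq:a}
J_i=J_k=e_j,\qquad B_{ik}e_j=A_{ik}e_j,\qquad e_j^TB_{ik}=A_{ik}e_j^T,\qquad
e_j^TG_{ik}=0 .
\end{equation}
For a transition pair, in the orthonormal basis $\{(e_j+e_l)/\sqrt2,\,y_i\}$,
\begin{equation}\label{eq:b}
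B_{ik}=A_{ik}I_2,\qquad G_{ik}=0,\qquad
J_i=\frac1{\sqrt2}\binom{1}{\xi_i},\qquad Q_i=\sqrt2\binom{0}{\xi_i},
\end{equation}
where $Q=2J-R$. Comparing blocks gives
\begin{equation}\label{eq:comm}
J^TG=0,\qquad JA-BJ=YK/\sqrt2,\qquad J^TB-AJ^T=KY^T/\sqrt2 .
\end{equation}
Hence $E_S$ has the two expressions
\begin{equation}\label{eq:ES}
E_S=J^TB^{-1}(G-QA)=-X^2-\sqrt2\,J^TB^{-1}YK .
\end{equation}
Put $L_S=L+\tau QAJ^T$. The first expression shows that
\begin{equation}\label{eq:LS}
\det L_S=\det B\det(I-\tau E_S),\qquad (I-\tau E_S)J^T=J^TB^{-1}L_S .
\end{equation}

\emph{Step 2: the change of unknowns.} We have $|\tau|\le1/\gamma$, and
$|1+\tau\xi^2|\ge\gamma/(1+\gamma)$ for $\xi\in[-1,1]$. Let
\[
s(\xi)=\Bigl(\frac{1+\tau}{1+\tau\xi^2}\Bigr)^{1/2}
\]
be the continuous even branch with $s(\pm1)=1$. Then
$s'=-\tau\xi s/(1+\tau\xi^2)$, and $s$, $1/s$, $s'$, $s''$ are bounded in terms
of $\gamma$. With $s_i=s(\xi_i)$, define
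\[
\Sigma=\diag(s_i),\quad Z=(I+\tau X^2)^{-1},\quad S=I+Y(\Sigma-I)Y^T,\quad
H=(I+\tau QJ^T)S .
\]
The matrices $S$ and $H$ are block diagonal. They are invertible, and
$\det H=\det S/\det Z$ because $J^TQ=X^2$. Let $\Delta$ be the $n\times n$
matrix with entries
\[
\Delta_{ik}=A_{ik}\Bigl(\frac{(1+\tau\xi_i\xi_k)s_k}{(1+\tau\xi_i^2)s_i}-1\Bigr)
\]
on transition pairs, and zero elsewhere. We claim that
\begin{equation}\label{eq:key}
\boxed{\;L_S\,S=H\,(L+Y\Delta Y^T).\;}
\end{equation}
The $(i,k)$ blocks of both sides vanish if the pair is not coupled. For a pair
of type (a) we have $s_i=s_k=1$, and $e_j^TL_{ik}=A_{ik}e_j^T$ by \eqref{eq:a}.
So both blocks equal $L_{ik}+\tau A_{ik}Q_ie_j^T$. For a transition pair,
\eqref{eq:b} turns the claim into
\[
A_{ik}\begin{pmatrix}1&0\\ \tau\xi_i&(1+\tau\xi_i\xi_k)s_k\end{pmatrix}
=\begin{pmatrix}1&0\\ \tau\xi_i&(1+\tau\xi_i^2)s_i\end{pmatrix}
\begin{pmatrix}A_{ik}&0\\0&A_{ik}+\Delta_{ik}\end{pmatrix},
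\]
which holds by the definition of $\Delta$.

The function $s$ was chosen so that the derivative of
$\xi\mapsto(1+\tau\xi_i\xi)s(\xi)$ vanishes at $\xi=\xi_i$. Taylor's formula
thus gives $|\Delta_{ik}|\le C|A_{ik}|(\xi_i-\xi_k)^2$, with $C$ depending only
on $\gamma$. Hence $\|\Delta\|\le C\eta$, and for $C_\gamma\ge2C$ condition
\eqref{eq:small} implies $\|\Delta\Phi\|\le1/2$.

\emph{Step 3: conclusion.} Taking determinants in \eqref{eq:key},
\[
\det(I-\tau E_S)=\det(I+\tau X^2)\,\det(I-\tau E)\,\det(I+\Delta\Phi)\neq0 .
\]
On a curve as in the statement, $\det(I+t\Delta\Phi)$ does not vanish for
$0\le t\le1$, so the last factor has winding number zero. The first factor has
no zero or pole inside the curve. The argument principle gives the eigenvalue
count.

For the resolvent, note that $SY=Y\Sigma$ and $QJ^TY=YX^2$, so
$H^{-1}Y=Y\Sigma^{-1}Z$. Then \eqref{eq:key} yields
\[
L_S^{-1}Y=SL^{-1}Y(I+\Delta\Phi)^{-1}\Sigma^{-1}Z .
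\]
By the second expression in \eqref{eq:ES},
$(I-\tau E_S)Z=I+\sqrt2\,\tau J^TB^{-1}YKZ$. With \eqref{eq:LS} this gives
$(I-\tau E_S)^{-1}=Z-\sqrt2\,\tau J^TL_S^{-1}YKZ$. Finally
$J^TS=J^T+X(\Sigma-I)Y^T/\sqrt2$, so that
\[
(I-\tau E_S)^{-1}=Z-\tau\bigl[\sqrt2\,\Psi+X(\Sigma-I)\Phi\bigr]
(I+\Delta\Phi)^{-1}\Sigma^{-1}ZKZ .
\]
The diagonal factors are bounded in terms of $\gamma$, and $\|K\|\le\kappa$.
Multiplying by $\tau$ gives \eqref{eq:res}.
\end{proof}

\subsection{Consequences for the iteration count}

In a weighted $\ell^2$ norm, $m$ steps of GMRES reduce the preconditioned
residual at least by the factor $\|p(T)\|$, for any polynomial $p$ with
$\deg p\le m$ and $p(0)=1$. Equivalently, we may use $q(E_S)$ with $q(1)=1$.
Let $\mathcal C_k$ be the Chebyshev polynomial of degree $k$, and set
\[
\varrho=3+2\sqrt2,\qquad q_k(\zeta)=\mathcal C_k(2\zeta+1)/\mathcal C_k(3).
\]
For $\omega>1$ let $\Gamma_\omega$ be the ellipse
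$\{\zeta: 2\zeta+1=(w+w^{-1})/2,\ |w|=\omega\}$, which surrounds $[-1,0]$.
Since $\mathcal C_k(3)=(\varrho^k+\varrho^{-k})/2$,
\begin{equation}\label{eq:cheb}
|\zeta|\le\omega\quad\text{and}\quad|q_k(\zeta)|\le2(\omega/\varrho)^k
\qquad\text{on }\Gamma_\omega .
\end{equation}
Also $|q_k|\le1$ on the unit disc, because the zeros of $q_k$ are negative.

\begin{corollary}[Additive cost]\label{cor:add}
For $0<r<1$ and $t>0$ there is $C=C(r,t)$ with the following property. Let
Assumption~\ref{ass} hold, let $\|\mathcal E^mB^{-1}\|\le C_Er^m$ for all
$m\ge0$, and let $C\eta C_E\le1$. Then for every $\varepsilon\in(0,1)$ there is
a polynomial $p$ with $p(0)=1$ such that
\[
\|p(T)\|\le C(1+\kappa C_E)\,\varepsilon,\qquad
\deg p\le(1+t)\Bigl(\frac{\log(1/\varepsilon)}{\log(1/r)}
+\frac{\log(1/\varepsilon)}{\log\varrho}\Bigr)+2 .
\]
\end{corollary}

\begin{proof}
Put $r_1=r^{1/(1+t)}$. Let $m$ and $k$ be the least integers with
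$r_1^m\le\varepsilon$ and $\varrho^{-k}\le\varepsilon^{1+t}$. Then $m+k$
satisfies the degree bound. We can therefore choose $\omega\in(1,2]$, depending
only on $r$ and $t$, such that $\omega^{m+k}\le4\varepsilon^{-t}$.

Let $\Gamma$ be the boundary of the union of the disc $|\zeta|<r_1$ and the
interior of $\Gamma_\omega$. On and outside $\Gamma$, the Neumann series for
$L^{-1}$ gives $\beta\le4C_E/(1-r/r_1)$, so Theorem~\ref{thm:main} applies
there if $C$ is large enough. The polynomial $q=\zeta^mq_k$ is bounded by
$\varepsilon$ on the circular part of $\Gamma$, and by $8\varepsilon$ on the
rest, by \eqref{eq:cheb}. It remains to insert \eqref{eq:res} in
$q(E_S)=\frac1{2\pi\mathrm i}\oint_\Gamma q(\zeta)(\zeta-E_S)^{-1}d\zeta$.
\end{proof}

For monotone schemes the hypothesis on the Schwarz iteration can be verified
algebraically.

\begin{corollary}[Monotone schemes]\label{cor:mono}
Let $A$ be real, with non-positive off-diagonal entries and row sums at least
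$c>0$. Let $B_j=R_jAR_j^T$, let Assumption~\ref{ass} hold, and use the maximum
norm. There is an absolute constant $C$ such that $C\eta\le c$ implies
\[
\|(I-T)^m\|\le C\Bigl(1+\frac\kappa c\Bigr)
\Bigl(1-\frac{c}{4(c+\kappa)}\Bigr)^m\qquad\text{for all }m\ge0 .
\]
\end{corollary}

\begin{proof}
Here $G\ge0$ entrywise. Let $\one$ be the vector of ones, $\mu=c/(c+\kappa)$
and $\mathbf z=((1+\mu)R-\mu J)\one$. The entries of $\mathbf z$ lie in
$[1,2]$. A block $G_{ik}$ can be non-zero only for a pair of type (a), and then
$(J^T\mathbf z)_k=1$. So $GJ^T\mathbf z=G\one$, and \eqref{eq:comm} gives,
entrywise,
\[
\bigl(B-(1+\mu)GJ^T\bigr)\mathbf z
=\bigl((1+\mu)R-\mu J\bigr)A\one+\mu YK\one/\sqrt2\ \ge\ c-\mu\kappa/2\ \ge\ c/2 .
\]
Thus for $|\zeta|\ge r:=1/(1+\mu)$ the matrix $L\diag(\mathbf z)$ is row
diagonally dominant with margin $c/2$, so its inverse has norm at most $2/c$.
By \eqref{eq:beta}, $\beta(\zeta)\le16/c$.

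Since $r\ge1/2$, the disc with diameter $[-2,r]$ contains both the disc
$|\zeta|\le r$ and the $1/2$-neighborhood of $[-1,0]$. Theorem~\ref{thm:main}
applies on and outside its boundary. On that boundary
$|1+\zeta|/2\le(1+r)/2\le1-\mu/4$. The Cauchy integral for
$(I-T)^m=((I+E_S)/2)^m$ gives the result.
\end{proof}

\subsection{Comments on the assumptions}

For nodal finite elements, suppose that the local forms differ from the global
one only by terms on the interfaces $\partial\Omega_j\setminus\partial\Omega$,
where $\chi_j$ vanishes. Then Assumption~\ref{ass} holds provided that every
closed element on which no $\chi_j$ is identically $1$ lies in exactly two
subdomains and meets no interface. The transmission conditions are otherwise
arbitrary.

Consider a second-order operator with viscosity, velocity and reaction of sizes
$\nu$, $|\mathbf a|$ and $|c|$, on a quasi-uniform mesh of size $h$. Scale $A$
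so that the mass matrix is of order $1$. Then
$|A_{ik}|\lesssim\nu/h^2+|\mathbf a|/h+|c|$, with boundedly many non-zero
entries per row and column. If $|\nabla\chi_j|\lesssim1/\delta$, it follows
that
\begin{equation}\label{eq:sizes}
\kappa\lesssim\frac{\nu/h+|\mathbf a|+|c|h}{\delta},\qquad
\eta\lesssim\frac{\nu+|\mathbf a|h+|c|h^2}{\delta^2},
\end{equation}
in any of our norms whose weights are comparable at coupled indices.

For first-order upwind finite differences for
$-\nu\Delta u+\mathbf a\cdot\nabla u+cu$, the reaction is diagonal and drops
out of \eqref{eq:sizes}. Corollary~\ref{cor:mono} then covers every flow,
including recirculating ones, once $\delta^2\gg(\nu+|\mathbf a|h)/c$. The
convective length $|\mathbf a|/c$ that the overlap must exceed in \cite{BCNT}
is replaced by its geometric mean with $h$.

\section{The reaction-convection-diffusion equation}\label{sec:rcd}

We consider $c_0u+\dive(\mathbf au)-\dive(\nu\nabla u)=f$ in a polyhedral
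domain $\Omega\subset\mathbb R^d$, with $u=0$ on $\partial\Omega$. Put
$\tilde c=c_0+\frac12\dive\mathbf a$ and
\[
a_{\mathcal O}(u,v)=\int_{\mathcal O}\Bigl(\tilde cuv
+\tfrac12(\mathbf a\cdot\nabla u)v-\tfrac12u(\mathbf a\cdot\nabla v)
+\nu\nabla u\cdot\nabla v\Bigr).
\]
As in \cite{BCNT}, the global form is $a=a_\Omega$, and the local forms are
$a_j(u,v)=a_{\Omega_j}(u,v)+\int_{\partial\Omega_j\setminus\partial\Omega}\alpha uv$.

We use Lagrange elements of fixed degree on shape-regular quasi-uniform
simplicial meshes of size $h\le1$ that resolve the subdomains. The nodal
interpolation operator is $\Pi$, and $D_j$ contains the nodal values of a
Lipschitz partition of unity $\chi_j$. The matrices $A$ and $B_j$ represent
$h^{-d}a$ and $h^{-d}a_j$, a scaling that changes neither $T$ nor $E$. The
Euclidean norm is written $|\cdot|$. For a nodal vector it is equivalent to
$h^{-d/2}$ times the $\mathrm L^2$ norm of the corresponding function.

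We assume that
\begin{equation}\label{eq:coef}
0\le\tilde c\le c_+,\qquad|\mathbf a|\le a_+,\qquad0\le\alpha\le\alpha_+,\qquad
h/\theta\le\nu\le\theta h,
\end{equation}
for fixed constants. So the mesh P\'eclet number stays bounded, while the
global one grows like $1/h$. The entries of $A$, $B$ and $G$ are $O(1/h)$.

\subsection{A flow across strips}

Let $\Omega=(0,N)\times\Omega'$ with $N\ge2$. Fix $0<\delta<1$, and let
\[
\Omega_j=\Omega\cap\{j-1-\delta/2<x_1<j+\delta/2\},\qquad
O_j=\Omega_j\cap\Omega_{j+1}.
\]
The $\chi_j$ depend only on $x_1$ and have a fixed Lipschitz constant. They
take values different from $0$ and $1$ only in the slabs $|x_1-l|<\delta/4$,
$l=1,\dots,N-1$. For $h<\delta/8$, Assumption~\ref{ass} holds, and the nodes of
$\Ntr$ lie in the slabs $|x_1-l|\le3\delta/8$. By \eqref{eq:sizes},
$\kappa\lesssim1$ and $\eta\lesssim h$. Finally, we assume that the first
component of $\mathbf a$ satisfies
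\begin{equation}\label{eq:through}
a_1\ge a_->0 .
\end{equation}
In this subsection constants may depend on all the fixed data just listed, but
not on $N$ or $h$.

\begin{theorem}\label{thm:strips}
In this setting, with \eqref{eq:coef} and \eqref{eq:through}, for every $t>0$
there are $h_0>0$ and $C_t$, independent of $N$, such that the following holds
for $h\le h_0$ and $0<\varepsilon<1$. Euclidean GMRES, with SORAS as a left or
right preconditioner, reduces any initial residual by the factor $\varepsilon$
within
\[
\boxed{\;(1+t)\Bigl(N+\frac{\log(1/\varepsilon)}{\log(3+2\sqrt2)}\Bigr)+C_t\;}
\]
iterations.
\end{theorem}

We need two lemmas. Let $\widehat B_j$ be the local matrix of the overlap
$O_j$, with the Robin term on both of its interfaces. Let $W_\sigma$ be the
diagonal matrix of nodal values of $e^{-\sigma x_1}$, and put
$|\mathbf v|_\sigma=|W_\sigma\mathbf v|$.

\begin{lemma}[Weighted coercivity]\label{lem:coer}
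There is $\sigma_0\in(0,1]$ such that, for $0<\sigma\le\sigma_0/h$, each matrix
$F\in\{A,B_j,\widehat B_j\}$ satisfies
\[
\mathbf v^TW_\sigma FW_\sigma^{-1}\mathbf v\gtrsim
h^{-d}\bigl(\sigma\|v\|_{\mathrm L^2}^2+h\|\nabla v\|_{\mathrm L^2}^2\bigr)
\]
for every real finite element function $v$ with nodal vector $\mathbf v$. In
particular $F$ is invertible and $|F^{-1}|_\sigma\lesssim1/\sigma$.
\end{lemma}

\begin{proof}
On an element $e$ containing a point $x^e$, let
$\psi_\pm=\exp(\pm\sigma(x_1-x_1^e))$. The left-hand side is $h^{-d}$ times the
sum of the terms $a_e(\Pi(\psi_+v),\Pi(\psi_-v))$ and of a Robin term. The
latter equals $\int\alpha v^2\ge0$, because $x_1$ is constant on each
interface. Without interpolation,
\[
a_e(\psi_+v,\psi_-v)=\int_e(\tilde c+\sigma a_1-\nu\sigma^2)v^2+\nu|\nabla v|^2 .
\]
Put $[z]=\|z\|_{\mathrm L^2(e)}+h\|\nabla z\|_{\mathrm L^2(e)}$. Then
$|a_e(z,z')|\lesssim h^{-1}[z][z']$, and
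$[\psi_\pm v]+[\Pi(\psi_\pm v)]\lesssim\|v\|_{\mathrm L^2(e)}$. If $\bar v$ is
the mean of $v$ on $e$, then
\[
(I-\Pi)(\psi_\pm v)=(I-\Pi)\bigl((\psi_\pm-1)(v-\bar v)\bigr)
+\bar v\,(I-\Pi)\psi_\pm ,
\]
so that $[(I-\Pi)(\psi_\pm v)]\lesssim\sigma h^2\|\nabla v\|_{\mathrm L^2(e)}
+\sigma^2h^2\|v\|_{\mathrm L^2(e)}$. By Young's inequality, interpolation
changes the term of $e$ by at most
$\frac h{2\theta}\|\nabla v\|^2_{\mathrm L^2(e)}+C\sigma^2h\|v\|^2_{\mathrm L^2(e)}$.
Choose $\sigma_0$ with $(C+\theta)\sigma_0\le a_-/2$.
\end{proof}

\begin{lemma}[The Schwarz resolvent]\label{lem:beta}
Fix $\sigma>0$ and a compact set $\mathcal Z\subset\mathbb C\setminus\{0\}$.
There are $h_0$ and $C$, independent of $N$, such that for $h\le h_0$ and
$\zeta\in\mathcal Z$ the matrix $L$ is invertible, and $\beta(\zeta)\le C$ in
the norm $\mathbf v\mapsto|\diag(|\zeta|^{x_1})\mathbf v|_\sigma$.
\end{lemma}

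\begin{proof}
Suppose that $L\mathbf w=Y\mathbf f$. In this proof a subscript $j$ denotes the
part belonging to $\Omega_j$. Put $\mathbf z_j=\zeta^j\mathbf w_j$,
$\mathbf g_j=\zeta^j(Y\mathbf f)_j$ and $\mathbf u=J^T\mathbf z$. Split
$G_j=G_j^-+G_j^+$ into its rows on the left and on the right interface of
$\Omega_j$. The first part acts only on nodes where $\chi_{j-1}=1$, and the
second only on nodes where $\chi_{j+1}=1$. The system becomes
\begin{equation}\label{eq:scaled}
B_j\mathbf z_j-G_j\mathbf u=\mathbf g_j+(\tau^2-1)G_j^+\mathbf u .
\end{equation}

On the nodes of $\overline O_j$ put $\mathbf d_j=\mathbf z_j-\mathbf z_{j+1}$.
Subtracting equation $j+1$ from equation $j$ on these nodes gives
\begin{equation}\label{eq:diff}
\widehat B_j\mathbf d_j=\mathbf g_j-\mathbf g_{j+1}+(\tau^2-1)G_j^+\mathbf u .
\end{equation}
This is clear at interior nodes. Near the right side of $O_j$ we have
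$\mathbf u=\mathbf z_{j+1}$. So at a node $i$ on that side, the left-hand sides
of the two equations are $(\widehat B_j\mathbf d_j)_i+(A\mathbf u)_i$ and
$(A\mathbf u)_i$. The left side of $O_j$ is treated in the same way.

The last term in \eqref{eq:diff} is supported on $x_1=j+\delta/2$, which lies
at least $\delta/8$ downstream of the transition nodes of $O_j$. Apply
Lemma~\ref{lem:coer} to this term with the parameter $\sigma_0/h$, and to the
other terms with the parameter $\sigma$. On the transition nodes of $O_j$ we
have $Y^T\mathbf z=\mathbf d_j/\sqrt2$. Squaring and summing over $j$, we
obtain
\[
|Y^T\mathbf z|_\sigma\lesssim|\mathbf g|_\sigma
+e^{-\sigma_0\delta/(8h)}|\mathbf u|_\sigma .
\]

Next apply $J^T$ to \eqref{eq:scaled}. Since $D_jG_j^\pm=0$, \eqref{eq:comm}
gives $A\mathbf u=J^T\mathbf g-KY^T\mathbf z/\sqrt2$. By Lemma~\ref{lem:coer},
$|\mathbf u|_\sigma\lesssim|\mathbf g|_\sigma+|Y^T\mathbf z|_\sigma$. For small
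$h$ the two estimates combine into
\begin{equation}\label{eq:uz}
|\mathbf u|_\sigma+|Y^T\mathbf z|_\sigma\lesssim|\mathbf g|_\sigma .
\end{equation}
If $\mathbf f=0$, then $\mathbf u=0$, and \eqref{eq:scaled} gives
$\mathbf z=0$. So $L$ is invertible.

On the transition nodes of $O_j$ we have
$\mathbf z_j=\mathbf u+\chi_{j+1}\mathbf d_j$ and
$\mathbf z_{j+1}=\mathbf u-\chi_j\mathbf d_j$. At any node $i\notin\Ntr$,
$(J^T\mathbf w)_i=\tau^ju_i$, where $\chi_j(i)=1$. Hence at every node
\[
|\zeta|^{x_1}\bigl(|(J^T\mathbf w)_i|+|(Y^T\mathbf w)_i|\bigr)
\lesssim|u_i|+|(Y^T\mathbf z)_i| ,
\]
while the entries of $\mathbf g$ at that node are $O(|\zeta|^{x_1}|f_i|)$. The
bound on $\beta$ now follows from \eqref{eq:uz}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strips}]
Define $\omega>1$ by $\log\varrho-3\log\omega=(\log\varrho)/(1+t)$, and let
$\sigma=\log\omega$. By \eqref{eq:ES} and Lemma~\ref{lem:coer},
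$|E_S|_\sigma\le C_1$ for some constant $C_1\ge\omega$. Let $\mathcal Z$
consist of the points on or outside $\Gamma_\omega$ with $|\zeta|\le C_1$.

In the norm of Lemma~\ref{lem:beta} we have $\beta\lesssim1$, $\kappa\lesssim1$
and $\eta\lesssim h$, uniformly on $\mathcal Z$. For small $h$,
Theorem~\ref{thm:main} shows that the spectrum of $E_S$ lies inside
$\Gamma_\omega$, and that on $\Gamma_\omega$ the resolvent is bounded in this
norm. The ratio of the largest to the smallest weight is at most
$\omega^N\max(|\zeta|,1/|\zeta|)^N$. Consequently
\[
|\zeta|^N\,|(\zeta-E_S)^{-1}|\lesssim\omega^{3N}\qquad\text{on }\Gamma_\omega .
\]
For $m=N+k$, the Cauchy integral and \eqref{eq:cheb} give
\[
|E_S^Nq_k(E_S)|\lesssim\omega^{3m}\varrho^{-k}=\varrho^{\,N-m/(1+t)} .
\]
This proves the theorem for left preconditioning. The transpose of $AM_S^{-1}$
is the left-preconditioned matrix for the field $-\mathbf a$, with the same
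$\tilde c$, $\nu$ and $\alpha$. The reflection $x_1\mapsto N-x_1$ reduces it to
the case just treated.
\end{proof}

The constant $\varrho$ is optimal. The proof adapts Greenbaum's worst-case
construction \cite{Greenbaum}. It uses the following fact, which is needed
again later: $\min_{p(0)=1,\,\deg p\le m}|p(T)\mathbf v|$ is a function of the
Gram matrix of $\mathbf v,T\mathbf v,\dots,T^m\mathbf v$, and this function is
continuous at positive definite matrices.

\begin{proposition}\label{prop:sharp}
In the setting of Theorem~\ref{thm:strips}, fix $N$ and $m\ge1$. Then
\[
\liminf_{h\to0}\ \max_{|\mathbf v|=1}\ \min_{p(0)=1,\ \deg p\le m}|p(T)\mathbf v|
\ \ge\ 1/\mathcal C_m(3)\ \ge\ \varrho^{-m}.
\]
\end{proposition}

\begin{proof}
Constants may now depend on $N$. Let $\mathbf e_i$ be a coordinate vector of
$\mathbb C^n$. The vector $YK\mathbf e_i$ has $O(1)$ non-zero entries, each of
size $O(1)$. Let $w$ be the function with nodal vector
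$W_1B_j^{-1}(YK\mathbf e_i)_j$, and put
$\mathcal W^2=h^{-d}(\|w\|_{\mathrm L^2}^2+h\|\nabla w\|_{\mathrm L^2}^2)$.
Lemma~\ref{lem:coer} gives $\mathcal W^2\lesssim\|w\|_{\mathrm L^\infty}$. The
inverse inequality, followed by the trace inequality in $x_1$ integrated over a
slab of width $h$, gives
\[
h^d\|w\|^2_{\mathrm L^\infty}\lesssim h\bigl(\|w\|_{\mathrm L^2}^2
+\|w\|_{\mathrm L^2}\|\nabla w\|_{\mathrm L^2}\bigr)
\lesssim h^{d+1/2}\mathcal W^2 .
\]
So $\mathcal W\lesssim h^{1/4}$. By \eqref{eq:ES}, $|E_S|$ is bounded and
$E_S\mathbf e_i=-\xi_i^2\mathbf e_i+O(h^{1/4})$.

Let $\zeta_0,\dots,\zeta_m$ be the extremal points of $q_m$ in $[-1,0]$, with
Lagrange basis $\ell_0,\dots,\ell_m$. The signs of the numbers $\ell_l(1)$
alternate, so $\sum_l|\ell_l(1)|=\mathcal C_m(3)$. Choose nodes $i_l$ with
$-\xi_{i_l}^2\to\zeta_l$ as $h\to0$, and take
$\mathbf v=\sum_l(|\ell_l(1)|/\mathcal C_m(3))^{1/2}\mathbf e_{i_l}$. The Gram
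matrices converge to the positive definite one for which
\[
|q(E_S)\mathbf v|^2\to\sum_l|\ell_l(1)|\,|q(\zeta_l)|^2/\mathcal C_m(3),
\qquad\deg q\le m .
\]
If $1=q(1)=\sum_l\ell_l(1)q(\zeta_l)$, this limit is at least
$\mathcal C_m(3)^{-2}$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Cross points}

Let $\Omega\subset\mathbb R^3$ carry any fixed conforming coarse tetrahedral
mesh, with hat functions $\lambda_j$, and let the fine meshes refine it. The
subdomains are the vertex patches $\Omega_j=\{\lambda_j>0\}$, so the overlap is
generous. We flatten the hat functions near the interfaces by setting
$\chi_j=g(\lambda_j)/\sum_lg(\lambda_l)$. Here $g\ge0$ is Lipschitz, vanishes
on $[0,1/200]$ and equals the identity on $[1/100,1]$. We take $c_0=1$, let
$\nu$ be any fixed positive multiple of $h$, and use the Robin parameter
$\alpha=\frac12\sqrt{(\mathbf a\cdot\mathbf n)^2+4c_0\nu}$ of \cite{BCNT}.

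\begin{theorem}\label{thm:cross}
There is a smooth divergence-free field $\mathbf a_0$, supported inside one
coarse tetrahedron, such that the following holds for $\mathbf a=P\mathbf a_0$
and every fixed $P>0$.
\begin{itemize}
\item[(i)] $|I-M_O^{-1}A|\to0$ as $h\to0$.
\item[(ii)] For $h\le h_0(P)$ there is a real vector $\mathbf v\neq0$ such that
\[
\boxed{\;|p(T)\mathbf v|\ge c\,|\mathbf v|\quad\text{whenever }p(0)=1
\text{ and }\deg p\le\tfrac18e^{\pi P/12}.\;}
\]
The constant $c>0$ depends only on the element degree and on the regularity of
the fine meshes.
\end{itemize}
\end{theorem}

\begin{remark}
If $\mathbf v$ is the initial preconditioned residual, (ii) says that GMRES
stalls. If $\mathbf v$ is the initial error, it says that no iterate in the
Krylov space reduces the error below the fraction $c$, with left or right
preconditioning. The double commutators are still $O(h)$, and the partition of
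unity is flat near the interfaces. What is lost is the pairwise overlap. Note
that $h_0(P)$ must be exponentially small, since GMRES terminates after $n$
steps.
\end{remark}

\begin{proof}
Implicit constants may depend on $P$.

\emph{Step 1: the flow.} On one coarse tetrahedron choose affine coordinates
$p_1,p_2,p_3$ in which its four hat functions are
\[
\tfrac14+p_1+p_3,\qquad\tfrac14+p_2-p_3,\qquad\tfrac14-p_1+p_3,\qquad
\tfrac14-p_2-p_3 .
\]
Let $b^2=11/200$. On the circle $p_1+\mathrm ip_2=be^{\mathrm i\varphi}$,
$p_3=0$, all four exceed $1/100$. Near this circle use the coordinates
$(\rho,\vartheta,\varphi)$, where $\varphi=\arg(p_1+\mathrm ip_2)$ and
\[
\rho e^{\mathrm i\vartheta}=\tfrac12(p_1^2+p_2^2-b^2)+\mathrm ip_3 .
\]
The volume element is a constant multiple of
$\rho\,d\rho\,d\vartheta\,d\varphi$. Hence
$\mathbf a_0=\phi(\rho)(\partial_\varphi+\sqrt2\,\partial_\vartheta)$ is smooth
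and divergence-free, where $\phi$ is a smooth cutoff equal to $1$ on a tube
$\mathcal U=\{\rho<\rho_0\}$. We choose its support so small that the four hat
functions exceed $1/100$ on it. There $\chi_j=\lambda_j$. Since $\tilde c=1$,
the symmetric parts of the $B_j$ are uniformly positive definite.

\emph{Step 2: proof of (i).} Let $W$ be the diagonal matrix of nodal values of
$e^\psi$, where $\psi=h^{-1/4}\min(\lambda_j,1/200)$. For small $h$, if $\psi$
differs at two coupled nodes $i,k$, then $\mathbf a=0$ on their common
elements, so $(B_j)_{ik}=(B_j)_{ki}$. The symmetric parts of $WB_jW^{-1}$ and
$B_j$ therefore differ by the entries
$(B_j)_{ik}(\cosh(\psi_i-\psi_k)-1)=O(h^{1/2})$. Thus
$|WB_j^{-1}W^{-1}|\lesssim1$. The non-zero rows of $G_j=B_jR_j-R_jA$ lie where
$\psi=0$, and $\psi$ is maximal where $\chi_j\ne0$. Hence
\[
|D_jB_j^{-1}G_j|\lesssim h^{-1}\exp(-h^{-1/4}/200)\to0 ,
\]
and $E=\sum_jR_j^TD_jB_j^{-1}G_j$ tends to zero.

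\emph{Step 3: the limit operator.} The operator
$\mathcal A=1+\mathbf a\cdot\nabla$ is invertible on $C_c^\infty(\mathcal U)$,
with inverse
\[
(\mathcal A^{-1}f)(\rho,\vartheta,\varphi)
=\int_0^\infty e^{-t}f(\rho,\vartheta-\sqrt2Pt,\varphi-Pt)\,dt .
\]
Put $\mathcal Tv=\sum_j\chi_j\mathcal A^{-1}(\chi_j\mathcal Av)$. Identifying
nodal vectors with functions, we claim that
\begin{equation}\label{eq:limit}
T^l\Pi v\to\mathcal T^lv\quad\text{in }\mathrm L^2\text{ as }h\to0,\qquad
v\in C_c^\infty(\mathcal U),\ l\ge0 .
\end{equation}
Write $\|z\|_\nu^2=\|z\|_{\mathrm L^2}^2+\nu\|\nabla z\|^2_{\mathrm L^2}$.
Integration by parts and $\|\Pi v-v\|_{\mathrm H^1}=O(h)$ give
$a(\Pi v,z)=\int(\mathcal Av)z+O(h^{1/2})\|z\|_\nu$. The same holds for $a_j$
on the four patches that contain $\mathcal U$. The other patches do not
contribute to $T\Pi v$ for small $h$. For finite element functions $z$ we have
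$\|\Pi(\chi_jz)\|_\nu\lesssim\|z\|_\nu$ and
$\|\Pi(\chi_jz)-\chi_jz\|_{\mathrm L^2}\lesssim h\|z\|_{\mathrm L^2}$. With
$w_h=B_j^{-1}D_jR_jA\Pi v$ and $w=\mathcal A^{-1}(\chi_j\mathcal Av)$, we
deduce that
\[
a_j(w_h,z)=a(\Pi v,\Pi(\chi_jz))=a_j(\Pi w,z)+O(h^{1/2})\|z\|_\nu .
\]
Coercivity gives $\|w_h-\Pi w\|_\nu=O(h^{1/2})$, so
$T\Pi v-\Pi\mathcal Tv\to0$ in $\mathrm L^2$. Moreover $D_jG_j=0$, so
\[
T=J^TJ+\sum_jR_j^TD_jB_j^{-1}(D_jB_j-B_jD_j)R_j .
\]
These commutators have entries $O(1)$, so $|T|$ is bounded uniformly in $h$.
Now \eqref{eq:limit} follows by induction.

\emph{Step 4: the core of the vortex.} On each torus $\rho=\text{const}$,
$\mathcal T$ acts as the bounded operator
\[
\mathcal T_\rho u=\sum_j\chi_j^2u
-\sum_j\chi_j\mathcal A^{-1}\bigl((\mathbf a\cdot\nabla\chi_j)u\bigr)
\]
on $\mathrm L^2(d\vartheta\,d\varphi)$. As $\rho\to0$, the functions $\chi_j$
converge uniformly, together with their angular derivatives, to
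$\frac14\pm b\cos\varphi$ and $\frac14\pm b\sin\varphi$. So $\mathcal T_\rho$
converges in norm to
\[
\mathcal T_0=\tfrac14+b^2\bigl(e^{\mathrm i\varphi}\mathcal A^{-1}e^{-\mathrm i\varphi}
+e^{-\mathrm i\varphi}\mathcal A^{-1}e^{\mathrm i\varphi}\bigr)\mathcal A .
\]
The mode $e^{\mathrm i(k\varphi+l\vartheta)}$ is an eigenfunction of
$\mathcal A$, with eigenvalue $z_{kl}=1+\mathrm iP(k+\sqrt2\,l)$. It is also an
eigenfunction of $\mathcal T_0$, with eigenvalue $\Lambda(z_{kl})$, where
\[
\Lambda(z)=\frac14+b^2\Bigl(\frac z{z-\mathrm iP}+\frac z{z+\mathrm iP}\Bigr)
=\frac{36z^2+25P^2}{100(z^2+P^2)} .
\]
The points $z_{kl}$ are dense in the line $\operatorname{Re}z=1$.

\emph{Step 5: a bound for polynomials.} Let $m=\lfloor e^{\pi P/12}/8\rfloor$.
In the strip $|\operatorname{Re}z|<1$, the function $\Lambda$ has simple poles
at $\pm\mathrm iP$ and a zero at $z_*=5\mathrm iP/6$. The function
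\[
\mathcal B(z)=\tan\frac{\pi(z-\mathrm iP)}4\,\tan\frac{\pi(z+\mathrm iP)}4
\]
is bounded and holomorphic there, vanishes at $\pm\mathrm iP$, and has modulus
$1$ on the boundary. Moreover
\[
|\mathcal B(z_*)|=\tanh\frac{\pi P}{24}\tanh\frac{11\pi P}{24}\ge1-4e^{-\pi P/12},
\qquad\text{so}\qquad|\mathcal B(z_*)|^m\ge\tfrac12 .
\]
If $p(0)=1$ and $\deg p\le m$, then $p(\Lambda)\mathcal B^m$ is bounded and
holomorphic in the strip. Integrating it against the harmonic measure $\mu$ of
$z_*$, and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:hm}
\int|p(\Lambda(z))|^2\,d\mu(z)\ge\tfrac14 .
\end{equation}
Since $\Lambda$ is even, we may move the left half of $\mu$ to the line
$\operatorname{Re}z=1$ by $z\mapsto-z$. Since
$\Lambda(\bar z)=\overline{\Lambda(z)}$, we may then average $\mu$ with its
complex conjugate. Inequality \eqref{eq:hm} still holds for all such $p$. The
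resulting probability measure has a density, so the Gram matrix $\mathcal G$ of
$1,\Lambda,\dots,\Lambda^m$ in $\mathrm L^2(\mu)$ is positive definite.

\emph{Step 6: proof of (ii).} Approximate $\mu$ weakly by a
conjugation-invariant probability measure with masses $\mu_{kl}$ at finitely
many points $z_{kl}$. The function
$u=\sum\mu_{kl}^{1/2}e^{\mathrm i(k\varphi+l\vartheta)}$ is real. Multiply it
by a smooth function of $\rho$ supported in $(\rho_1,2\rho_1)$, and normalize
the product $v$ in $\mathrm L^2(\Omega)$.

Now choose the discrete measure close to $\mu$, then $\rho_1$ small, and then
$h$ small. The function $\Lambda$ is bounded and continuous on
$\operatorname{Re}z=1$. So, by Step 4 and \eqref{eq:limit}, the $\mathrm L^2$
Gram matrix of $\Pi v,\dots,T^m\Pi v$ is as close to $\mathcal G$ as we wish.
By \eqref{eq:hm} and continuity at $\mathcal G$,
$\|p(T)\Pi v\|_{\mathrm L^2}\ge\frac14\|\Pi v\|_{\mathrm L^2}$ for all
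admissible $p$. Equivalence of norms gives (ii).
\end{proof}

\subsection{Comparison with published experiments}

The experiments of \cite{BCNT} use $\varepsilon=10^{-6}$, for which
$\log(1/\varepsilon)/\log\varrho\approx7.8$. The counts below are those
reported in \cite[Table~4]{BCNT} for $N$ strips, $\mathbf a=(1,0)$ and
$c_0=\nu=0.001$.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
$N$&2&4&8&16&32&64\\\hline
ORAS&3&5&8&16&32&64\\
SORAS&8&10&16&24&40&71\\
$N+7.8$&9.8&11.8&15.8&23.8&39.8&71.8\\\hline
\end{tabular}
\end{center}
These runs use SUPG stabilization and an overlap of only four elements, so they
lie outside the hypotheses of Theorem~\ref{thm:strips}, whose constants $h_0$
and $C_t$ we have not computed. The agreement suggests that the leading terms
already describe practical meshes. In the runs of \cite{BCNT} with $\nu=1$, the
bound \eqref{eq:sizes} on the double commutator is large, and our results make
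no prediction.

\end{document}
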